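# Connectivity Preserving Threshold Cuts in Planar and Bounded-Genus Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A denial of service attack, or the response to one, often has to cut a network while keeping part of it working. Duan, Jafarian, Al-Shaer and Xu model such tasks by two separate problems, the connectivity preserving minimum cut and the threshold minimum cut. We impose the two requirements together. The *Connectivity Preserving Threshold Cut (CPTC)* problem asks for a cheapest cut that separates a source from a destination and leaves at least $l$ of $k$ partner nodes connected to the source.

We solve both the node and the edge version exactly on undirected $n$-node graphs embedded on a surface of Euler genus $g$. The algorithm is deterministic and uses $n^{O(g+1)}$ arithmetic operations, for arbitrary nonnegative weights and all $k$ and $l$. In particular, the planar connectivity preserving minimum node cut problem is in P for any number of partners. The main step shows that the destination side of every important cut is a subtree of one of $n^{O(g+1)}$ spanning trees of the medial graph. In contrast, both versions are NP-hard on graphs that become planar when the destination is deleted.

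## I. Introduction

Link and node flooding attacks are naturally described by graph cuts. An attacker who isolates a target must stay in contact with the attacking machines. A defender who isolates an infected host wants a server to remain connected to its replicas.

Duan, Jafarian, Al-Shaer and Xu [1] study two cut problems in this setting. In the *Connectivity Preserving Minimum Cut (CPMC)* problem, a source $s$ is cut from a destination $t$ and must stay connected to all of its partners. In the *Threshold Minimum Cut (TMC)* problem, at least $l$ of $k$ given nodes are cut from a target, and nothing has to stay connected.

A server running a threshold protocol needs something in between: it must be cut from $t$ and still reach a quorum of its partners. We call this the *Connectivity Preserving Threshold Cut (CPTC)* problem. For example, take a path $s,z,y,t$ with a partner attached to $z$, and let $z$ and $y$ have weights 1 and 2. Deleting $z$ cuts both $s$ and the partner from $t$, but it also cuts them from each other. With $l=1$ we must delete $y$.

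CPMC is the case $l=k$. The edge version of TMC is also a special case, obtained by joining a new source to the $k$ given nodes with edges of weight zero, although this does not preserve planarity. Our question is whether CPTC is tractable on planar networks when the number of partners is unbounded.

Earlier exact algorithms concern $l=k$. For planar edge cuts, Duan and Xu [2] handle one partner, and Bezáková and Langley [3] handle any number in time $O(n^4)$. Bentert et al. [4] allow the destination to have partners too, in randomized time exponential in the number of terminals.

Planar node cuts are less well understood. The one-partner case is solved in [2] when the source and its partner share a face, and [1] outlines a polynomial algorithm without that restriction. A recent preprint of Duan [5] claims instead that this case is NP-complete, and gives an $O(\sqrt n)$-approximation for general graphs.

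Other related results include an $O(\log n)$-approximation for one-partner edge cuts in general graphs [6], a 2-approximation for the planar edge version of TMC [7], and algorithms parameterized by the size of the cut [8]. We know of no earlier exact polynomial algorithm for planar node cuts with many partners, for planar CPTC with general thresholds, or for unboundedly many partners on a surface other than the sphere.

Our main results, all for undirected graphs, are as follows.

1. The node and edge versions of CPTC can be solved with $n^{O(g+1)}$ arithmetic operations on a surface of Euler genus $g$, orientable or not (Theorem IV.5). With $q$ sources and destinations in total, the bound is $n^{O(g+q)}$ (Corollary IV.6).
2. Both versions are NP-hard when $G-t$ is planar, even for $l=k$ (Theorem II.2).

The first result confirms the planar node cut statement of [1] and extends it to many partners, thresholds and surfaces. Remark II.3 locates the error in the conflicting claim of [5].

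We use several known tools. Important cuts are due to Marx [9]. Dual shortest paths and homology are standard for cuts in embedded graphs [10, 11], and [3] also works in the dual. Our decomposition along fundamental cycles follows Eppstein [12]. Dynamic programming over all candidate pieces of an unknown region is used for a related enclosure problem in [13]. The new ingredients are the list of trees in Theorem III.5 and the way such a tree limits the number of candidate pieces.

Section II defines the problem and proves the hardness result. Section III studies the structure of optimal cuts on a surface. Section IV gives the algorithm, and Section V lists open questions.

## II. Hardness Results of CPTC

**Definition II.1 (CPTC).** The input is a connected simple undirected graph $G=(V,E)$ with $n$ nodes, distinct nodes $s$ and $t$, a set $\Gamma\subseteq V\setminus\{s,t\}$ of $k$ partners, and a threshold $l\le k$.

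In the node version, every node other than $s,t$ has a weight $w(v)\in\mathbb Z_{\ge0}\cup\{\infty\}$. A *cut* is a set $Z\subseteq V\setminus\{s,t\}$ whose removal separates $s$ from $t$. Write $C(Z)$ for the component of $s$ in $G-Z$. The cut is *feasible* if $|C(Z)\cap\Gamma|\ge l$. The task is to find a feasible cut of minimum weight, or to report that none has finite weight. The edge version is defined in the same way, with weighted edges.

The edge version reduces to the node version. Subdivide each edge by a node carrying its weight, and give the old nodes infinite weight. This preserves an embedding on a surface, and it preserves planarity of $G-t$.

**Theorem II.2.** *Both versions of CPTC are NP-hard when $G-t$ is planar, even if $l=k$.*

*Proof.* It suffices to treat the edge version. We reduce from connected vertex cover, which is NP-complete in planar graphs [14].

Let $G_0$ be a connected planar graph with $m\ge2$ edges. Subdivide every edge and give the resulting $2m$ edges weight 1. Let $s$ be one subdivision node, let the others be its partners, and put $l=k$. Join a new node $t$ to every original node by an edge of weight $L=2m+1$.

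If $U$ is a connected vertex cover, then $U$ and the subdivision nodes form a connected set. The edges leaving this set weigh at most $L|U|+2m$.

Conversely, let $U$ be the set of original nodes in the source component of a feasible cut. Every subdivision node has a neighbor in this component, so $U$ is a vertex cover. Paths in the component show that $G_0[U]$ is connected. The cut contains all edges from $t$ to $U$, so it weighs at least $L|U|$.

Thus $G_0$ has a connected vertex cover of size at most $h$ exactly when some feasible cut weighs at most $Lh+2m$. ∎

It also matters that only the source has partners. If both sides must keep their partners, even feasibility is NP-complete in planar graphs [15].

**Remark II.3.** The reduction in [5, Section 4] starts from a cubic planar graph $G_0$. It creates a node $o_u$ for each node $u$ of $G_0$, and its gadgets contain internally disjoint $o_u$–$o_v$ paths for the edges $uv$. It then joins every $o_u$ to a connected "rail" containing the destination.

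The result therefore has, as a minor, $G_0$ together with a node adjacent to all of $G_0$. This minor is planar only if $G_0$ is outerplanar. A simple outerplanar graph has a node of degree at most two, so the constructed graph is not planar, contrary to Lemma 2 of [5]. This does not affect the approximation result of that paper.

From now on we consider the node version with finite positive weights. To obtain such weights, replace each finite $w(v)$ by $nw(v)+1$. Then replace $\infty$ by a number larger than the sum of the finite weights.

## III. CPTC in Planar and Surface Graphs

Let $G$ be given with a cellular embedding on a closed surface, with face set $F$. The Euler genus $g$ satisfies $|V|-|E|+|F|=2-g$, and the planar case is $g=0$. For a fixed surface, an embedding can be found in linear time [16].

Following [9], call a cut $Z$ *important* if every cut $Z'\ne Z$ with $C(Z')\supseteq C(Z)$ has $w(Z')>w(Z)$.

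**Lemma III.1.** *If a feasible cut exists, then some optimal cut is important. Every node of an important cut $Z$ has a neighbor in the component of $s$ and a neighbor in the component of $t$ in $G-Z$.*

*Proof.* Since weights are positive, an optimal cut equals the neighborhood of its source component. Choose an optimal $Z$ with $C(Z)$ as large as possible. If $C(Z')\supseteq C(Z)$ and $w(Z')\le w(Z)$, then $Z'$ is also optimal. Hence $C(Z')=C(Z)$, and so $Z'=Z$.

If a node $z$ of an important cut $Z$ lacked one of the two neighbors, then $Z\setminus\{z\}$ would be a cheaper cut whose source component contains $C(Z)$. ∎

### A. The Boundary of an Important Cut

A *corner* is an angle between two consecutive edges around a node. It has a node, a face, and two *sides*, namely the two edges. The sides coincide at a node of degree one. There are $2|E|$ corners, and they are the edges of two connected multigraphs that are dual to each other.

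- The *radial graph* $R$ has vertex set $V\cup F$. Each corner joins its node to its face.
- The *medial graph* $M$ has vertex set $E$. Each corner joins its two sides.

For $Y\subseteq E$, let $\delta(Y)$ be the set of corners with exactly one side in $Y$. We regard sets of corners as subgraphs of $R$ and add them modulo 2. A subgraph is *even* if all its degrees are even. We need two facts.

**(P1)** The subgraph $\delta(Y)$ is even. A vertex $x\in V\cup F$ lies on it exactly when $x$ is incident both with an edge in $Y$ and with an edge outside $Y$. This holds because edges and corners alternate around $x$.

**(P2)** The sets $\delta(Y)$ form a subspace $\mathcal B$ of codimension $g$ in the space $\mathcal Z$ of even subgraphs of $R$. Indeed, $\mathcal B$ is the cut space of $M$ and has dimension $|E|-1$, while
$$\dim\mathcal Z=2|E|-|V|-|F|+1=|E|-1+g.$$

The *length* of a corner is the weight of its node. For this purpose put $w(s)=1$ and $w(t)=2w(V\setminus\{t\})+1$. We write $\operatorname{len}$ for total length.

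Fix an important cut $Z$. Let $C$ and $D$ be the components of $s$ and $t$ in $G-Z$. Let $E_C$ and $E_D$ be the sets of edges with an end in $C$ and in $D$, respectively. These sets are disjoint and nonempty, and each is connected in $M$.

Let $I$ be the component of $M-E_D$ containing $E_C$. Define the *outside* and the *boundary* of $Z$ by
$$O=E\setminus I,\qquad \gamma=\delta(O).$$
Every other component of $M-E_D$ is adjacent to $E_D$. So both $M[I]$ and $M[O]$ are connected.

Each corner of $\gamma$ has one side in $I$ and one in $E_D$. Its node is therefore outside $D$ and adjacent to $D$, and so belongs to $Z$. Conversely, every node of $Z$ lies on $\gamma$, by Lemma III.1 and (P1). Thus the nodes of $G$ on $\gamma$ are exactly those of $Z$.

**Lemma III.2.** *Let $Y\subseteq O$ contain all edges at $t$, and suppose $\gamma\not\subseteq\delta(Y)$. Then the set $Z_Y$ of nodes of $G$ on $\delta(Y)$ satisfies $w(Z_Y)>w(Z)$.*

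*Proof.* By (P1), $Z_Y$ avoids $C$ and $t$. An $s$–$t$ path starts with an edge outside $Y$ and ends with an edge in $Y$, so it meets $Z_Y$. Thus $Z_Y$ is a cut with $C(Z_Y)\supseteq C$. Since $Z$ is important, it remains to show that $Z_Y\ne Z$.

If $Z_Y=Z$, then no node of $D$ lies on $\delta(Y)$. Since $D$ is connected and contains $t$, (P1) gives $E_D\subseteq Y$. Every corner of $\gamma$ then has one side in $Y$ and one in $I$. Hence $\gamma\subseteq\delta(Y)$, a contradiction. ∎

A *bypass* from $x$ to $y$ is a path in $R$ between distinct vertices $x,y$ of $\gamma$, such that no inner vertex lies on $\gamma$ and every corner has both sides in $O$. Let $d_\gamma$ denote distance within $\gamma$.

In the plane, a bypass that is shorter than the boundary between its ends would give a cheaper cut. On other surfaces a short bypass can exist, for instance by running over a handle. The next lemma shows that $O(g+1)$ vertices account for all such bypasses.

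**Lemma III.3.** *There is a nonempty set $S$ of at most $18g+1$ vertices of $\gamma$ such that every bypass $\beta$ from $x$ to $y$ satisfies*
$$d_\gamma(y,S\cup\{x\})<\operatorname{len}(\beta).$$

*Proof.* **Step 1: breaking $\gamma$ into segments.** Since $M[I]$ and $M[O]$ are connected, the only members of $\mathcal B$ contained in $\gamma$ are $\emptyset$ and $\gamma$. By (P2), the cycle space of $\gamma$ has dimension at most $g+1$. If $\gamma$ has $\kappa\ge1$ components, this says
$$\kappa+\tfrac12\sum_{x\text{ on }\gamma}(\deg_\gamma(x)-2)\le g+1.$$
All degrees are even and positive. Hence $\kappa\le g+1$, there are at most $g$ *branch vertices* (those of degree at least 4), and their degrees sum to at most $4g$.

Let $S_0$ consist of the branch vertices, their neighbors in $\gamma$, and one vertex of each component. Then $|S_0|\le6g+1$. View each corner as a line segment of its length. Removing $S_0$ from $\gamma$ leaves disjoint open segments.

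Call a bypass $\beta$ from $x$ to $y$ *bad* if $d_\gamma(y,S_0\cup\{x\})\ge\operatorname{len}(\beta)$. Its *window* is the part of $\gamma$ at distance less than $\operatorname{len}(\beta)$ from $y$. This is an open interval of length $2\operatorname{len}(\beta)$ in one of the segments. It has midpoint $y$ and does not contain $x$.

A window meets no corner at a branch vertex, because both ends of such a corner are in $S_0$. Also, a bad bypass avoids $t$, because $d_\gamma(y,S_0)\le2w(Z)<w(t)$.

**Step 2: at most $6g$ windows are pairwise disjoint.** Suppose that $6g+1$ bad bypasses $\beta_i$, from $x_i$ to $y_i$, have disjoint windows $W_i$. Draw an arc from $i$ to $j$ if $x_i\in W_j$. This digraph has no loops and has out-degree at most one, so its underlying graph is 3-colorable. We can therefore keep $2g+1$ of the bypasses so that no $x_i$ lies in any $W_j$.

Let $\mathcal U$ be the space of corner sets whose odd-degree vertices all lie on $\gamma$. Let $\mathcal A$ be the space of subsets of $\gamma$. A member of $\mathcal U$ lies in $\mathcal Z+\mathcal A$ exactly when each component of $\gamma$ contains an even number of its odd-degree vertices. The total number of such vertices is always even, so this is at most $\kappa-1\le g$ independent conditions. By (P2), $\mathcal B+\mathcal A$ has codimension at most $2g$ in $\mathcal U$.

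Our $2g+1$ bypasses belong to $\mathcal U$. Hence there are a nonempty index set $J$, a set $Y\subseteq E$ and a set $K\subseteq\gamma$ with
$$\delta(Y)=\sum_{i\in J}\beta_i+(\gamma\setminus K).\tag{1}$$

No corner in (1) has both sides in $I$, and $M[I]$ is connected. After complementing $Y$ if necessary, we have $Y\subseteq O$. The node $t$ does not lie on $\delta(Y)$, so its edges all belong to $Y$ or all belong to $O\setminus Y$. The set $\delta(O\setminus Y)=\delta(Y)+\gamma$ also has the form (1). We may therefore assume that $Y$ contains all edges at $t$.

Both $\delta(Y)$ and $\gamma$ are even, so $K$ has the same odd-degree vertices as $\sum_{i\in J}\beta_i$. For $i\in J$, there is exactly one such vertex in $W_i$, namely $y_i$. Hence $K$ covers one of the two halves of $W_i$. Let $K'$ be the set of corners of $K$ that meet these windows. Since the windows are disjoint,
$$\operatorname{len}(K')\ge\sum_{i\in J}\operatorname{len}(\beta_i).\tag{2}$$
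In particular $K\ne\emptyset$. A bypass uses no corner of $\gamma$, so $\gamma\not\subseteq\delta(Y)$. Lemma III.2 now gives $w(Z_Y)>w(Z)$.

On the other hand, every node $v$ of $G$ satisfies
$$2[v\in Z_Y]\le2[v\in Z]-\deg_{K'}(v)+\sum_{i\in J}\deg_{\beta_i}(v),\tag{3}$$
where brackets denote indicators. If $v$ is a branch vertex, this holds because $v\in Z$ and $\deg_{K'}(v)=0$. Otherwise $\deg_\gamma(v)=2[v\in Z]$, so by (1) the right side is at least the degree of $v$ in $\delta(Y)$. That degree is at least 2 when $v\in Z_Y$.

Multiply (3) by $w(v)$, sum over $v$, and apply (2). This gives $w(Z_Y)\le w(Z)$, a contradiction.

**Step 3: choosing $S$.** A finite family of intervals with no $6g+1$ pairwise disjoint members can be pierced at $6g$ positions. Replace any position inside a corner by the two ends of that corner. Every window is still pierced, since it is an interval whose midpoint is a vertex.

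Add these at most $12g$ vertices to $S_0$ to obtain $S$. A bypass that is not bad already satisfies the required inequality. A bad bypass satisfies it because its window meets $S$. ∎

### B. A Short List of Trees

**Lemma III.4.** *Let $S$ be as in Lemma III.3, and let $\Phi$ be any spanning shortest path forest of $R$ with root set $S$. Then $M[O]$ stays connected when the corners of $\Phi$ are deleted.*

*Proof.* Otherwise there is a nonempty proper subset $Y$ of $O$ such that $P=\delta(Y)\setminus\gamma$ is contained in $\Phi$. The set $P$ consists of the corners between $Y$ and $O\setminus Y$. It is nonempty because $M[O]$ is connected.

Choose a corner of $P$ whose lower end $y$ in $\Phi$ is as deep as possible. Then $y$ has degree one in $P$. Since $\delta(Y)$ is even, $y$ lies on $\gamma$.

Follow $\Phi$ upward from $y$ to the next vertex $x$ on $\gamma$. Such a vertex exists because the roots lie on $\gamma$. The first corner of this path has both sides in $O$. By (P1), applied to $O$ at the inner vertices, so do all the others. The reversed path is therefore a bypass $\beta$ from $x$ to $y$.

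Since $\Phi$ is a shortest path forest,
$$d_R(S,y)=d_R(S,x)+\operatorname{len}(\beta).$$
But by Lemma III.3, $y$ is at distance less than $\operatorname{len}(\beta)$ from $S$ or from $x$. Either case contradicts this equality. ∎

The following algorithm does not need to know $Z$.

> **Algorithm 1: Listing the trees**
>
> For every nonempty $S\subseteq V\cup F$ with $|S|\le18g+1$:
> 1. Compute one spanning shortest path forest $\Phi$ of $R$ with root set $S$.
> 2. List all spanning trees of $M-\Phi$.

**Theorem III.5.** *Algorithm 1 lists $n^{O(g+1)}$ spanning trees of $M$ using $n^{O(g+1)}$ operations. The outside of every important cut induces a subtree of at least one listed tree.*

*Proof.* A nonempty set $\delta(Y)$ is even, so it cannot be contained in the forest $\Phi$. Thus $M-\Phi$ is connected. It has $|E|$ vertices and
$$2|E|-(|V|+|F|-|S|)=|E|-2+g+|S|$$
edges. Each of its spanning trees therefore omits $g+|S|-1\le19g$ edges. Trying all choices of omitted edges gives the stated bounds.

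For an important cut, take $S$ from Lemma III.3. By Lemma III.4, $M[O]-\Phi$ has a spanning tree, and this extends to a spanning tree of $M-\Phi$. ∎

In the planar case the list has at most $|V|+|F|$ trees.

## IV. Exact Algorithm of CPTC

Theorem III.5 describes the destination side. We must still ensure that the partners we count are connected to the source, whose component may have large treewidth. We will cut the surface along curves made of a few tree paths, each lying entirely inside or entirely outside that component.

### A. Cuts as Labelings

Let $H$ be the barycentric subdivision of the embedded graph $R$. We call its vertices *points* and its edges *links*. The points are the nodes, faces, edges and corners of $G$. A corner is linked to its node, its face and its two sides. An edge is also linked to its two ends and to the face on each side. Parallel links may occur.

The graph $H$ triangulates the surface, and each link lies on two distinct triangles. Each link lies in the closure of some face $f$ of $G$. All points in that closure are within two links of the point $f$.

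A labeling of the points by *in*, *cut* and *out* is *legal* if it obeys the following rules, each of which concerns one point or one link at a time.

- **(a)** The node $s$ is in, and the node $t$ is out.
- **(b)** Let $v$ be an end of an edge $e$. If $e$ is in, then $v$ is in. If $v$ is in, then $e$ is not out. If $e$ is not out, then $v$ is not out.
- **(c)** If a face is in, then all points linked to it are in. If a corner is in, then its face is in.

The *cost* of a labeling is the weight of the nodes of $G$ labeled cut. A *solution* is a legal labeling whose in-points induce a connected subgraph of $H$ and include at least $l$ partners.

The *support* of a node is the node itself, and the support of an edge consists of its two ends. The support of a face, and of each of its corners, consists of all nodes on that face.

For an important cut $Z$ with source component $C$, define a labeling $\lambda_Z$ as follows. A point is in if its support lies in $C$. The nodes of $Z$, and the edges with exactly one end in $C$, are cut. All other points are out.

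**Lemma IV.1.** *The nodes labeled cut in any solution form a feasible cut. If $Z$ is important and feasible, then $\lambda_Z$ is a solution of cost $w(Z)$.*

*Proof.* Consider a solution. By (b), every neighbor in $G$ of an in-node is in or cut. Together with (a), this shows that the cut nodes separate $s$ from $t$.

By (b) and (c), the support of an in-point consists of in-nodes. Each support is connected in $G$, and the supports of linked points intersect. Hence the in-nodes induce a connected subgraph of $G$. This subgraph contains $s$ and at least $l$ partners, so the cut is feasible.

For $\lambda_Z$, the rules follow from the definition and the fact that all neighbors of $C$ lie in $Z$. The nodes and edges of $G[C]$ form a connected set of points. Every in-face is linked to an in-edge, and every in-corner is linked to an in-face. So the in-points are connected. ∎

### B. Splitting the Surface

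Take a tree listed by Algorithm 1. Subdividing each of its edges at the corresponding corner gives a tree in $H$. Extend this arbitrarily to a spanning tree $T$ of $H$.

Given a labeling, call a link *regular* if it belongs to $T$ and its two ends have the same label. All other links are *irregular*.

In the next two lemmas, $Z$ is an important cut whose outside $O$ induces a subtree of the listed tree, and the labeling is $\lambda_Z$.

**Lemma IV.2.** *Fix $o\in O$. Every point is joined to $o$ by a path with at most five irregular links.*

*Proof.* An edge in $O$ has no end in $C$, so it is out. A corner with a side in $O$ is out as well. Thus any two members of $O$ are joined by a path of regular links.

From a given point, follow $T$ toward $o$. If the label never changes, we are done. Otherwise stop at the point $u$ just before the first change. The next link lies in the closure of some face $f$.

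This face contains a node $z\in Z$. If it did not, its boundary, being connected, would lie inside $C$ or be disjoint from $C\cup Z$. All points in its closure would then have the same label.

From $u$ we reach $f$ in at most two links, then $z$ in two more, and then an edge of $E_D\subseteq O$ in one more. From there, regular links lead to $o$. ∎

For a set $X$ of triangles, let $\partial X$ be the set of links lying on exactly one triangle of $X$. This is an even subgraph of $H$. Put $b=11(g+3)$.

**Lemma IV.3.** *The set of all triangles can be built from single triangles by repeated disjoint unions of two sets, so that every set $X$ that occurs has at most $b$ irregular links in $\partial X$.*

*Proof.* Give irregular links length 1 and regular links length 0. Let $T'$ be a shortest path tree of $H$ from $o$. By Lemma IV.2, every fundamental cycle of $T'$ has at most 11 irregular links.

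Form the graph on the triangles whose edges correspond to the links outside $T'$. It is connected, because a nonempty $\partial X$ cannot be contained in a tree. Let $Q$ be a rooted spanning tree of this graph. By Euler's formula, exactly $g$ links belong to neither $T'$ nor $Q$.

Build the subtree of $Q$ at each triangle by starting with that triangle and adding the subtrees of its children one at a time. The degrees in $Q$ are at most three, so at most three edges of $Q$ leave any set $X$ that occurs. Thus $\partial X$ has at most $g+3$ links outside $T'$. Since $\partial X$ is even, it is the sum of the fundamental cycles of these links. It therefore has at most $11(g+3)$ irregular links. ∎

### C. The Dynamic Program

The sets in Lemma IV.3 depend on the unknown cut. There are few enough candidates, however, that we can consider them all.

Fix $T$. A *partial solution* is a nonempty set $X$ of triangles together with a labeling of their points. We require that the rules hold on the points and links of these triangles, and that $\partial X$ has at most $b$ irregular links. Its *in-graph* consists of its in-points and the links of its triangles that join two in-points. Its *signature* records:

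- the set $X$ and the labels of the points on $\partial X$;
- the partition of the in-points on $\partial X$ according to the components of the in-graph;
- the number of components of the in-graph, and the number of partners in it.

**Lemma IV.4.** *For a fixed $T$, there are $n^{O(g+1)}$ signatures.*

*Proof.* There are $n^{O(b)}$ choices for the set of irregular links in $\partial X$. This set determines the links of $\partial X$ outside $T$. Those determine the even subgraph $\partial X$, which in turn determines $X$ up to complement.

Every component of $\partial X$ contains a cycle, and hence an irregular link. So $\partial X$ has at most $b$ components, and deleting its irregular links leaves at most $2b$ connected pieces. Each piece has a single label, and a piece labeled in lies within one component of the in-graph.

There are thus at most $3^{2b}(2b)^{2b}$ choices for the labels and the partition. This is $n^{O(g+1)}$, since $g\le|E|\le n^2$. The two counters take polynomially many values. ∎

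Two partial solutions on disjoint sets $X_1,X_2$ are *compatible* if they agree on their common points and $\partial(X_1\cup X_2)$ has at most $b$ irregular links. Their union is then a partial solution.

Every common point lies on both $\partial X_1$ and $\partial X_2$. Also $\partial(X_1\cup X_2)\subseteq\partial X_1\cup\partial X_2$, and the in-graph of the union is the union of the two in-graphs. It follows that the two signatures alone determine:

- whether the partial solutions are compatible;
- the signature of their union;
- the weight of their common cut nodes, which is counted twice in the sum of their costs.

> **Algorithm 2: Connectivity preserving threshold cut**
>
> 1. For each tree listed by Algorithm 1, form $T$ and fill a table that keeps one cheapest partial solution found for each signature:
>    - Insert all partial solutions on one triangle.
>    - For $j=2,3,\dots$, up to the number of triangles, insert the union of every compatible pair of stored partial solutions having $j$ triangles in total.
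> 2. Among all tables, find a cheapest entry that covers every triangle and whose in-graph is connected and contains at least $l$ partners.
> 3. Return its cut nodes. If there is no such entry, report that no feasible cut exists.

**Theorem IV.5.** *Let $G$ be a connected undirected graph with $n$ nodes, cellularly embedded on a surface of Euler genus $g$. For any nonnegative weights, partner set and threshold, the node and edge versions of CPTC can be solved exactly by a deterministic algorithm using $n^{O(g+1)}$ arithmetic operations on numbers of polynomial bit length.*

*Proof.* By Section II, it suffices to treat the node version with finite positive weights. The running time of Algorithm 2 follows from Theorem III.5 and Lemma IV.4. Every entry considered in Step 2 is a solution, so any returned cut is feasible by Lemma IV.1.

Suppose a feasible cut exists. Take an important optimal cut $Z$ from Lemma III.1, a listed tree for it from Theorem III.5, and the sets of triangles from Lemma IV.3. The restriction of $\lambda_Z$ to each of these sets $X$ is a partial solution. We claim that the table holds an entry with the same signature and no greater cost.

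This is clear for a single triangle. Suppose $X=X_1\cup X_2$ and the claim holds for $X_1$ and $X_2$. The two stored entries have the same signatures as the restrictions of $\lambda_Z$. They are therefore compatible, and their union has the required signature and no greater cost. The algorithm considers this union, which proves the claim.

Applied to the set of all triangles, the claim shows that Step 2 finds an entry of cost at most $w(Z)$. ∎

The tables do not depend on $l$, so one run answers every threshold. Taking $l=k$ solves CPMC, for node or edge cuts and any number of partners, in polynomial time on each fixed surface.

**Corollary IV.6.** *Let $G$ be as in Theorem IV.5, with disjoint nonempty sets of undeletable sources and destinations, $q$ nodes in total. Using $n^{O(g+q)}$ operations, one can find a cheapest node or edge cut that separates every source from every destination and leaves at least $l$ partners each connected to some source.*

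*Proof.* Join a new node $s$ to all sources and a new node $t$ to all destinations. In the edge version, give the new edges infinite weight. Adding an edge raises the Euler genus of the embedding by at most two. Now apply Theorem IV.5. ∎

Some dependence on $q$ is necessary unless P = NP. In the proof of Theorem II.2, splitting $t$ into one pendant destination per edge gives a planar instance.

## V. Future Work

The results leave several questions open.

- Can CPTC be solved in time $f(g)\,n^{O(1)}$? We have no lower bound showing that the exponent must grow with $g$.
- An apex graph is one that becomes planar after the deletion of one node. By Theorem II.2, CPTC is NP-hard on every class that contains all apex graphs. Is it polynomial on every minor-closed class that excludes some apex graph? A positive answer would classify all minor-closed classes.
- The exponent of our algorithm is large even for $g=0$. Since $O(n)$ trees suffice in the plane, a running time close to the $O(n^4)$ of [3] may be possible for node cuts and thresholds.
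- Our signatures use the fact that a path connects its points in both directions. Preserving directed reachability to many partners appears to need a further idea.
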